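# The Optimal Stochastic Chain: An Exact Successive Refinement Formula and the Limits of Stochastic Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic chaining bound of Zhou, Tian and Liu controls generalization error through a Markov chain of noisy hypotheses, which the user is free to design. We determine the infimum of its mutual information form over all chains that lead from a data-independent start to the algorithm's output. For any algorithm, randomized or not, with square-integrable output in a closed convex subset of a separable Hilbert space, this infimum equals a weighted rate-distortion integral minimized over successive refinement schemes. In every complete separable metric space without isolated points, the same integral gives the infimum up to the factors $1/2$ and $1.8$. We apply the formula to the two examples that motivated the method. For the Gaussian mean, the best bound is exactly $4\sigma^2/n$, twice the true error, and the best individual sample bound is exactly $4\sigma^2(1-\sqrt{1-1/n})$. For phase retrieval on the $m$-sphere with success probability $\epsilon$, the true error has order $\epsilon$. For fixed $m$, the best bound has order $\epsilon$ if $m=1$, $\epsilon\ln(1/\epsilon)$ if $m=2$, and $\epsilon^{1/2+1/m}$ if $m\ge3$.

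## 1 Introduction

### 1.1 Motivation

Chaining strengthens information-theoretic generalization bounds by approximating the learned hypothesis at many resolutions [2]. Zhou, Tian and Liu [1] replaced the partitions used for this purpose by an arbitrary Markov chain $\{W_k\}$ of degraded versions of the output $W$. For a generalization error process that is sub-Gaussian in a metric $d$, they proved

$$
\mathrm{gen}\le\sum_k\sqrt{\mathbb E\,d^2(W_k,W_{k-1})}\,\sqrt{2I(Z;W_k)},\tag{1}
$$

where $Z$ is the data. The freedom to choose the chain is the main attraction of (1). It also makes the strength of the method hard to assess, as the two examples in [1] show.

- **Example 1.** For the sample mean of $n$ Gaussian observations, the true error is $2\sigma^2/n$. The chains of [1] give $13\sigma^2/n$, and $11\sigma^2/n$ in the individual sample version.
- **Example 2.** For noisy phase retrieval on the circle, the tuned chain of [1] gives eight to nine times the true error. The authors note that other chains might do better.

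How much of each gap comes from the chosen chain, and how much from the method? An answer requires a converse that covers every chain, including non-Gaussian chains and chains with very many short links.

### 1.2 Main contribution: the optimal chain

Successive refinement source coding served in [1] as a model for building chains. We show that it also determines their optimal cost. If $W$ lies in a closed convex subset of a separable Hilbert space, the infimum of (1) over chains from a data-independent start to $W$ is

$$
\inf_{\{U_s\}}\int_0^\infty\left(\frac{I(Z;U_s)}{s^2}+\frac12\,\mathbb E\big\|W-\mathbb E[W|U_s]\big\|^2\right)ds ,
$$

where $\{U_s\}$ ranges over increasingly fine descriptions of $W$. The infimum is approached by *running averages* of the posterior means $\mathbb E[W|U_s]$.

The formula reduces lower bounds on chains to rate-distortion converses. It gives the exact optimum in Example 1. In Example 2, with chains allowed to pass through the disc, it locates the optimum within 18% as the success probability tends to zero. It also shows that the success of the method in Example 2 depends on the dimension: on spheres of dimension two or more, every chain has the wrong order.

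### 1.3 Related works

Mutual information bounds originate in [3, 4], their individual sample version in [5], and their chained version in [2]. Clerico et al. [6] chained other divergences. Chu and Raginsky [7] allowed general couplings, which need not be Markov and are outside the scope of our converse. An exactly tight bound for the quadratic Gaussian problem, obtained by a different method, is given in [8]. Limitations of unchained bounds in convex optimization are studied in [9].

Liu [10, 11] characterized the largest value of a Gaussian process at an index with a given law by a rate-distortion integral, up to universal constants. He also used a single-stage Lagrangian integral like the one in Corollary 1(ii) below. Zadik [12] and Khribch and Chérief-Abdellatif [13] related the same quantity to integrated estimation error. These works bound the process. To our knowledge, neither the optimum of (1) for a given algorithm nor its value in the two examples has been determined.

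### 1.4 Organization of the paper

Section 2 defines the two optimization problems, and Section 3 relates them. Section 4 treats the examples, and Section 5 concludes. Proofs are in the appendices.

## 2 Notation and preliminaries

### 2.1 Generalization error

The data $Z$ is either the whole sample or one observation. The output $W$ takes values in a complete separable metric space $(T,d)$, and $\mathbb E\,d^2(W,t_0)<\infty$ for some $t_0\in T$. All alphabets are standard Borel, and logarithms are natural. We write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

Let $X_t=X_t(Z)$ be the population risk of $t$ minus its empirical risk, so that $\mathrm{gen}=\mathbb EX_W$. The process is *sub-Gaussian* if it is centered and $\mathbb Ee^{\lambda(X_t-X_u)}\le e^{\lambda^2d^2(t,u)/2}$ for all $t,u,\lambda$.

### 2.2 Stochastic chains

**Definition 1.** A *chain* for $(Z,W)$ is a sequence $\{W_k\}_{k\ge k_0}$ in $T$, with $k_0\ge-\infty$ and finite second moments, such that

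1. $Z\leftrightarrow W\leftrightarrow W_k\leftrightarrow W_{k-1}$ is Markov for every $k>k_0$;
2. $W_k\to W$ in probability as $k\to\infty$;
3. $\inf_kI(Z;W_k)=0$.

Put $a_k=\|d(W_k,W_{k-1})\|_2$ and $R_k=I(Z;W_k)$. The *cost* of the chain is $\sum_{k>k_0}a_k\sqrt{2R_k}$. We write $\mathsf S(Z,W)$ for the infimum of the cost.

In [1], the end conditions are stated through the process, as $\mathbb EX_{W_k}\to\mathbb EX_W$ and $\mathbb EX_{W_{k_0}}=0$. Read literally, they allow the chain to end at any variable already known to have the same generalization error as $W$. Conditions 2 and 3 are their process-independent counterparts, as in [7]. They hold for partition chains and for the chains in both examples of [1].

For sub-Gaussian processes with continuous paths, $\mathbb EX_W\le\mathsf S(Z,W)$; see Appendix A.

There is also a divergence-weighted form of the bound in [1],

$$
\sum_k\mathbb E\Big[d(W_k,W_{k-1})\sqrt{2\,\mathrm{KL}(P_{Z|W_k}\|P_Z)}\Big],\tag{2}
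$$

which can be smaller than (1). Except in Theorem 4(b), our converses concern (1), the form used in the examples of [1].

### 2.3 Successive refinement

**Definition 2.** A *scheme* is a family $\{U_s\}_{s>0}$ such that $Z\leftrightarrow W\leftrightarrow U_s$ is Markov and $U_r$ is a function of $U_s$ whenever $r<s$. Its rate and distortion are

$$
R(s)=I(Z;U_s),\qquad D(s)=\inf_f\mathbb E\,d^2(W,f(U_s)),
$$

where $f$ takes values in $T$. Define

$$
\mathsf J(Z,W)=\inf_{\{U_s\}}\int_0^\infty\left(\frac{R(s)}{s^2}+\frac{D(s)}2\right)ds.\tag{3}
$$

On a closed convex subset of a Hilbert space, $D(s)=\mathrm{mmse}(W|U_s)$. For a deterministic algorithm, $R(s)=I(W;U_s)$ is the cumulative rate of successive refinement coding [14]. For a randomized algorithm, only information about the data is charged.

## 3 Main results

### 3.1 Main theorems

**Theorem 1.** *Let $T$ be a closed convex subset of a separable Hilbert space. For every pair $(Z,W)$ with $\mathbb E\|W\|^2<\infty$,*

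$$
\mathsf S(Z,W)=\mathsf J(Z,W).
$$

The idea is easiest to see in continuous time. The inequality $a\sqrt{2R}\le a^2/(2\tau)+\tau R$ is tight for the best $\tau$. After a change of time, it turns the cost of a smooth path $V_s\to W$ into

$$
\int_0^\infty\left(\frac{s^2}2\,\mathbb E\|V_s'\|^2+\frac{R(s)}{s^2}\right)ds .
$$

If $M_s=(sV_s)'$, then $\|W-M_s\|^2=s^2\|V_s'\|^2+(s\|W-V_s\|^2)'$. The energy of the path is therefore the integrated error of $M_s$ as an estimate of $W$. Extrapolating a chain gives an estimator, and averaging an estimator gives a chain. Appendix B proves the theorem from a discrete version of this identity.

Outside Hilbert space the identity becomes an inequality, whose direction is set by the curvature.

**Theorem 2.** *Let $(T,d)$ be complete and separable, with no isolated points, and let $W$ have a finite second moment.*

*(a) We have $\frac12\mathsf J\le\mathsf S\le c_*\mathsf J$, where $c_*=\min_{x>1}\frac{1+x}{2\ln x}<1.8$.*

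*(b) If $T$ is a CAT(0) space, then $\mathsf S\le\mathsf J$.*

*(c) If $T$ is a Riemannian manifold of nonnegative sectional curvature with its geodesic distance, then $\mathsf S\ge\mathsf J$.*

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) Incremental rates. Let $Z\leftrightarrow W\leftrightarrow(Y_1,Y_2,\dots)$ be Markov. Write $Y^k=(Y_1,\dots,Y_k)$, and suppose $M_k=\mathbb E[W|Y^k]\to W$ in $L^2$, with $M_0=\mathbb EW$. Put*

$$
\delta_k=\mathbb E\|M_k-M_{k-1}\|^2,\qquad \iota_k=I(Z;Y_k|Y^{k-1}).
$$

*For every positive nondecreasing sequence $s_k$,*

$$
\mathsf S\le\sum_k\left(\frac{\iota_k}{s_k}+\frac{s_k\delta_k}2\right).
$$

*In particular, if $\iota_k/\delta_k$ is positive, finite and nondecreasing, then $\mathsf S\le\sum_k\sqrt{2\delta_k\iota_k}$.*

*(ii) Single-stage converse. We have*

$$
\mathsf S\ge\int_0^\infty\inf_{U:\,Z\leftrightarrow W\leftrightarrow U}\left(\frac{I(Z;U)}{s^2}+\frac{\mathrm{mmse}(W|U)}2\right)ds .
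$$

*Equality holds if one scheme attains the inner infimum at every $s$.*

*(iii) Additivity. If $(Z_1,W_1)$ and $(Z_2,W_2)$ are independent pairs, then*

$$
\mathsf S\big((Z_1,Z_2),(W_1,W_2)\big)=\mathsf S(Z_1,W_1)+\mathsf S(Z_2,W_2).
$$

### 3.2 Relations to existing results

**Posterior means as a chain.** The Gaussian chain of [1] consists of posterior means. Such a chain pays $\sum_k\sqrt{2\delta_k(\iota_1+\dots+\iota_k)}$, so each nat is charged again at every later level. Under its monotonicity condition, Corollary 1(i) charges each nat once.

**Linear and nonlinear processes.** Let $\mathcal M=\int_0^\infty\mathrm{mmse}(W|sW+G)\,ds$, where $G$ is standard Gaussian in $\mathbb R^p$. Khribch and Chérief-Abdellatif [13] prove $\mathbb EX_W\le\sqrt2\,\mathcal M$ for linear processes, using orthogonal increments weighted by $s_k$ and $1/s_k$. For general processes they prove $\mathbb EX_W\le e\,\mathcal M$; see also [15].

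Take $U_s$ to be the Gaussian observation at signal level $s/\sqrt2$, with all levels coupled by one Brownian motion. By the I-MMSE identity [16], each of the two terms in (3) is at most $\mathcal M/\sqrt2$. Hence $\mathsf S\le\sqrt2\,\mathcal M$. On closed convex sets, the linear constant therefore holds for all sub-Gaussian processes with continuous paths.

**Origin of the tools.** The identity behind Theorem 1 is a form of the fact that the identity minus the Cesàro operator is an isometry of $L^2(0,\infty)$ [17]. Real interpolation, where such averages are standard, was connected to chaining by van Handel [18]. The randomly shifted geometric grid in Theorem 2(a) comes from online search [19].

## 4 Two examples: the Gaussian mean and phase retrieval

### 4.1 Estimating the Gaussian mean

**Theorem 3.** *Let $Z,W$ be jointly Gaussian standard scalars with correlation $\rho\in(0,1]$, and let $T=\mathbb R$. Then*

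$$
\mathsf S(Z,W)=\frac{2\rho}{1+\sqrt{1-\rho^2}} .
$$

Let $Z_1,\dots,Z_n$ be i.i.d. $\mathcal N(\mu,\sigma^2)$, let $W$ be their mean, and use squared loss. The output has standard deviation $\sigma/\sqrt n$.

For the whole sample, the metric is $d(w,v)=2\sigma|w-v|/\sqrt n$. Since $I(Z_1,\dots,Z_n;U)=I(W;U)$, Theorem 3 applies with $\rho=1$. For one observation, the metric is $2\sigma|w-v|$ and $\rho=1/\sqrt n$. Rescaling gives the following values.

| Bound | Chain of [1] | Infimum over all chains | True error |
|---|---|---|---|
| Whole sample | $13\sigma^2/n$ | $4\sigma^2/n$ | $2\sigma^2/n$ |
| Individual sample | $11\sigma^2/n$ | $4\sigma^2(1-\sqrt{1-1/n})$ | $2\sigma^2/n$ |

The whole sample bound thus loses exactly a factor of two. The individual sample bound loses exactly the factor $2/(1+\sqrt{1-1/n})$, which tends to one but exceeds one for every $n$. By Corollary 1(iii), the same ratios hold for isotropic Gaussian data in every dimension.

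### 4.2 Phase retrieval

Let $Z\sim\mathcal N(0,I_{m+1})$, $\Theta=Z/\|Z\|$, and $X_t=\langle t,Z\rangle$. With probability $\epsilon$ the learner outputs $W=\Theta$. Otherwise it outputs an independent uniform point of the sphere $\mathbb S^m$. The true error is $\epsilon\,\mathbb E\|Z\|$, and $m=1$ is the example of [1, 2].

The process is sub-Gaussian on all of $T=\mathbb R^{m+1}$, so we allow chains to leave the sphere.

**Theorem 4.** *Let $0<\epsilon\le1/2$. Implied constants depend only on $m$.*

*(a) We have*

$$
\mathsf S\asymp\begin{cases}\epsilon,&m=1,\\ \epsilon\ln(1/\epsilon),&m=2,\\ \epsilon^{1/2+1/m},&m\ge3.\end{cases}
$$

*These orders are attained by deterministic partitions of the sphere.*

*(b) For $m\ge3$, the divergence-weighted sum (2) is also $\gtrsim\epsilon^{1/2+1/m}$ for every chain.*

*(c) For $m=1$,*

$$
\mathsf S\le\frac{4.06\,\epsilon}{\sqrt{1-\epsilon}},\qquad\liminf_{\epsilon\to0}\frac{\mathsf S}\epsilon\ge2\sqrt3>3.46 .
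$$

| $\epsilon$ (for $m=1$) | $1/20$ | $1/100$ | $1/400$ |
|---|---|---|---|
| Chain of [1] | 0.4951 | 0.1074 | 0.0278 |
| Theorem 4(c) | 0.2083 | 0.0409 | 0.0102 |
| True error $\epsilon\sqrt{\pi/2}$ | 0.0627 | 0.0125 | 0.0031 |

On the circle, the bound of [1] can be more than halved. As $\epsilon\to0$, however, a factor above $2.7$ remains for every chain.

For $m\ge2$ the loss is unbounded, and the sub-Gaussian assumption is not its cause. *Every* sub-Gaussian process $X_t(Z)$ with continuous paths on the sphere satisfies $\mathbb EX_W=\epsilon\,\mathbb EX_\Theta\lesssim\epsilon$, by the partition bound of Appendix E with $\epsilon=1$. The Markov condition requires the chain to be generated from $W$ alone. It must therefore resolve $W$ in the same way whether or not the learner succeeded.

## 5 Conclusion

On closed convex subsets of Hilbert space, optimizing the mutual information form of stochastic chaining is exactly a successive refinement problem. This gives near-optimal chains as well as converses for all chains. We have not determined the exact constant for the circle, the best constants in Theorem 2(a), or an exact formula for the divergence-weighted bound (2).

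## Appendix A. Preliminary facts

Along a chain, $R_k$ is nondecreasing. Suppose the cost is finite. Then all $R_k$ are finite, since the first infinite one would have $a_k>0$.

If all $R_k$ vanish, then $W$ is independent of $Z$. In that case $\mathsf J=0$, by taking $U_s=W$, and $\mathbb EX_W=0$. We exclude this case below. Then $R_k$ is eventually bounded away from zero, so $\sum_{k>l}a_k<\infty$ for every $l$.

**Validity of the bound.** The Donsker–Varadhan step in [1] gives $\mathbb E[X_{W_k}-X_{W_{k-1}}]\le a_k\sqrt{2R_k}$. Applied to absolute increments, it gives

$$
\mathbb E|X_{W_k}-X_{W_{k-1}}|\le a_k\sqrt{2(R_k+\ln2)} .
$$

Thus $X_{W_k}\to X_W$ in $L^1$ when the paths are continuous. The same step gives, for fixed $K>k$,

$$
|\mathbb EX_{W_k}|\le\Big(\|d(W_K,t_0)\|_2+\sum_{k<j\le K}a_j\Big)\sqrt{2R_k}.
$$

As $k\downarrow k_0$, this tends to zero by dominated convergence, because $a_j\sqrt{R_k}\le a_j\sqrt{R_j}$. Telescoping proves $\mathbb EX_W\le\mathsf S$.

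**Lemma 1.** *A chain of finite cost may be replaced, with the same $a_k$, $R_k$ and law of $(Z,W)$, by one for which $Z\leftrightarrow W\leftrightarrow W_k\leftrightarrow(W_j)_{j<k}$ is Markov for every $k$.*

*Proof.* Let $\{W_k'\}$ be the Markov process whose consecutive pairs have the laws of $(W_k,W_{k-1})$. The tails of $\sum a_k$ are finite, so $W_k'$ converges almost surely to some $W'$.

Fix $k<K$. Starting from the original $W_K$, apply the kernels $P_{W_{j-1}|W_j}$ with fresh randomness to obtain $W_k''$. Condition 1 and induction show that $(W,W_k'')$ has the law of $(W,W_k)$. Also $(W_K,W_k'')$ has the law of $(W_K',W_k')$. Letting $K\to\infty$ shows that $(W',W_k')$ has the law of $(W,W_k)$.

Finally, draw $Z'$ from $P_{Z|W}(\cdot|W')$. The Markov property holds because $W'$ is a function of $(W_j')_{j\ge k}$. ∎

**Lemma 2.** *Suppose $T$ has no isolated points. For every measurable map $f$ into $T$ and every $\eta>0$, there is a measurable injection $\tilde f$ into $T$ with $d(f,\tilde f)\le\eta$ everywhere.*

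*Proof.* Take a maximal $\eta/2$-separated set $\{t_j\}$, which is countable. The open balls $B(t_j,\eta/4)$ are disjoint, and each contains a Cantor set. So the domain of $f$ has a Borel injection $g_j$ into each ball [20]. Put $\tilde f(u)=g_j(u)$ for the first $j$ with $d(f(u),t_j)<\eta/2$. ∎

Suppose now that $V_k$ is a function of $U_{s_k}$, for increasing times $s_k$ in a scheme with finite rates. By Lemma 2, we can perturb $V_k$ to a variable $W_k$ that determines $U_{s_k}$. Then $W_{k-1}$ is a function of $W_k$, so condition 1 holds, and $I(Z;W_k)=R(s_k)$. Sufficiently small perturbations preserve the limit and change $\sum_ka_k\sqrt{2R(s_k)}$ by as little as we wish. We call this step *tagging*.

## Appendix B. Proofs of Theorems 1 and 2

Let $0<r<s$ and $\tau=1/r-1/s$. In a Hilbert space, suppose that $sv'=rv+(s-r)y$. Expanding the squares gives, for every $w$,

$$
r\,d^2(w,v)+(s-r)\,d^2(w,y)=s\,d^2(w,v')+\frac{d^2(v,v')}\tau.\tag{4}
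$$

In a CAT(0) space, let $v'$ lie at fraction $1-r/s$ of the geodesic from $v$ to $y$. Then (4) holds with "$\ge$"; this is the defining inequality of such spaces.

### B.1 From schemes to chains

We prove Theorem 2(b). This includes $\mathsf S\le\mathsf J$ in Theorem 1, since the case of a one-point set is trivial.

Take a scheme with finite integral. Fix $q>1$ and $s_0,\eta>0$, and put $s_k=s_0q^k$ and $\tau_k=1/s_{k-1}-1/s_k$. Since $D$ is nonincreasing,

$$
(s_k-s_{k-1})D(s_{k-1})\le q\int_{s_{k-2}}^{s_{k-1}}D(s)\,ds .
$$

We can therefore choose estimators $M_k$, each a function of $U_{s_{k-1}}$, with

$$
\sum_{k\ge1}(s_k-s_{k-1})\,\mathbb E\,d^2(W,M_k)\le q\int_0^\infty D(s)\,ds+\eta .
$$

Set $V_0=t_0$. Let $V_k$ lie at fraction $1-s_{k-1}/s_k$ of the geodesic from $V_{k-1}$ to $M_k$, and put $a_k=\|d(V_k,V_{k-1})\|_2$. Summing the inequality form of (4) gives

$$
s_K\,\mathbb E\,d^2(W,V_K)+\sum_{k=1}^K\frac{a_k^2}{\tau_k}\le s_0\,\mathbb E\,d^2(W,t_0)+q\int_0^\infty D(s)\,ds+\eta .
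$$

In particular, $V_K\to W$ in $L^2$. Since $R$ is nondecreasing, we also have

$$
\sum_k\tau_kR(s_{k-1})\le\int_0^\infty\frac{R(s)}{s^2}\,ds .
$$

Tag $V_k$ with $U_{s_{k-1}}$ for $k\ge1$, and use $a\sqrt{2R}\le a^2/(2\tau)+\tau R$. This gives

$$
\mathsf S\le\int_0^\infty\left(\frac{R(s)}{s^2}+\frac{qD(s)}2\right)ds+\frac{s_0}2\,\mathbb E\,d^2(W,t_0)+\frac\eta2 .
$$

Let $q\to1$ and $s_0,\eta\to0$. ∎

### B.2 From chains to schemes

Take a chain of finite cost $C$, in the form given by Lemma 1, and fix $\eta>0$. Choose $\tau_k>0$ such that

$$
A:=\sum_k\frac{a_k^2}{2\tau_k},\qquad B:=\sum_k\tau_kR_k,\qquad A+B\le C+\eta .
$$

When $a_kR_k>0$, take $\tau_k=a_k/\sqrt{2R_k}$. The remaining terms can be made arbitrarily small.

Since $R_k$ is eventually bounded away from zero, the numbers $s_k=1/\sum_{j>k}\tau_j$ are positive and increase to infinity. They satisfy $\tau_k=1/s_{k-1}-1/s_k$.

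Fix $l$ with $R_l\le\eta^2$. Set

$$
U_s=W_l\quad(s<s_l),\qquad U_s=(W_l,\dots,W_k)\quad(s_{k-1}\le s<s_k,\ k>l).
$$

Let $D^\circ(s)$ be the distortion of this scheme. Then replace $U_s$ by a constant for $s<\eta$. By the Markov property, the modified scheme satisfies

$$
\int_0^\infty\frac{R(s)}{s^2}\,ds\le B+\eta,\qquad\int_0^\infty D(s)\,ds\le\int_0^\infty D^\circ(s)\,ds+\eta\,\mathbb E\,d^2(W,t_0).\tag{5}
$$

**Hilbert space.** On $[s_{k-1},s_k)$, estimate $W$ by the extrapolation

$$
M_k=\frac{s_kW_k-s_{k-1}W_{k-1}}{s_k-s_{k-1}} .
$$

Projecting $M_k$ onto $T$ can only reduce its error. For $s<s_l$, use the estimate $W_l$. Summing (4) over $l<k\le K$ gives

$$
\int_0^{s_K}D^\circ(s)\,ds\le\sum_{l<k\le K}\frac{a_k^2}{\tau_k}+s_K\,\mathbb E\,d^2(W,W_K).\tag{6}
$$

By the triangle and Cauchy–Schwarz inequalities,

$$
s_K\,\mathbb E\,d^2(W,W_K)\le s_K\Big(\sum_{k>K}a_k\Big)^2\le\sum_{k>K}\frac{a_k^2}{\tau_k}.
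$$

Thus $\int_0^\infty D^\circ\le2A$. By (5), $\mathsf J\le C+O(\eta)$, which completes the proof of Theorem 1.

**Nonnegative curvature.** Toponogov's hinge theorem [21] states that $d(\exp_xu,\exp_xv)\le\|u-v\|$ whenever $t\mapsto\exp_x(tu)$ is minimizing on $[0,1]$.

At $x=W_k$, choose measurably the initial vectors $u$ and $v$ of minimizing geodesics to $W$ and to $W_{k-1}$. Put

$$
M_k=\exp_x\!\Big(-\frac{s_{k-1}}{s_k-s_{k-1}}\,v\Big).
$$

Apply (4) in the tangent space. Passing to the manifold can only decrease the two distances on its left side, and it preserves the two on its right side. So (6) still holds, which proves Theorem 2(c).

**General spaces.** Put $g(s)=a_k/(\tau_ks^2)$ on $[s_{k-1},s_k)$ for $k>l$, and $g=0$ below $s_l$. The integral of $g$ over $[s_{k-1},s_k)$ is $a_k$. Estimating $W$ by the last coordinate of $U_s$ therefore gives $\sqrt{D^\circ(s)}\le\int_s^\infty g$. Hardy's inequality yields

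$$
\int_0^\infty D^\circ(s)\,ds\le4\int_0^\infty s^2g(s)^2\,ds\le8A .
$$

The scheme $\{U_{2s}\}$ has twice the rate integral and half the distortion integral of $\{U_s\}$. Its total is at most $2B+2A+O(\eta)$. Hence $\mathsf J\le2\mathsf S$. ∎

### B.3 The upper bound in Theorem 2(a)

Take a scheme with finite integral $J$. Fix $x>1$, and put $s_k=x^{2(k+\theta)}$ for $k\in\mathbb Z$ and $\theta\in[0,1)$. Finiteness of $J$ implies $R(0+)=0$ and $D(\infty)=0$. Tagging nearly optimal estimators based on $U_{s_k}$ therefore gives a chain, and

$$
\mathsf S\le\sum_k\Big(\sqrt{D(s_k)}+\sqrt{D(s_k/x^2)}\Big)\sqrt{2R(s_k)} .
$$

Average over $\theta$ and apply Cauchy–Schwarz:

$$
\mathsf S\le\frac{1+x}{2\ln x}\left(2\int_0^\infty D(s)\,ds\int_0^\infty\frac{R(s)}{s^2}\,ds\right)^{1/2}\le\frac{1+x}{2\ln x}\,J .
$$

At $x=3.6$, the factor is below $1.8$. ∎

## Appendix C. Proof of Corollary 1

For (i), take $U_s=(Y_k:s_k\le s)$. The chain rule and orthogonality of martingale increments give

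$$
R(s)=\sum_{s_k\le s}\iota_k,\qquad D(s)=\sum_{s_k>s}\delta_k .
$$

Integrating gives the first claim, and $s_k=\sqrt{2\iota_k/\delta_k}$ gives the second.

For (ii), move the infimum in (3) inside the integral.

For (iii), independent schemes give "$\le$". Conversely, a scheme for the product is a scheme for each factor. Its distortion is the sum of the two distortions, and independence gives $I(Z_1,Z_2;U_s)\ge I(Z_1;U_s)+I(Z_2;U_s)$. ∎

## Appendix D. Proof of Theorem 3

Write $Z=\rho W+\sqrt{1-\rho^2}\,N$. If $Z\leftrightarrow W\leftrightarrow U$ is Markov, we may take $N$ independent of $(W,U)$. With $D=\mathrm{mmse}(W|U)$, it follows that

$$
x:=\mathrm{mmse}(Z|U)=1-\rho^2+\rho^2D .
$$

The Gaussian rate-distortion bound gives $I(Z;U)\ge-\frac12\ln x$, with equality when $U$ is $W$ plus Gaussian noise.

The function $-\frac{\ln x}{2s^2}+\frac D2$ is minimized at $x=\rho^2/s^2$, clipped to $[1-\rho^2,1]$. The minimizing $D$ is nonincreasing in $s$. All these optima are therefore attained by one scheme $U_s=(W+B_t)_{t\ge t(s)}$, where $B$ is an independent Brownian motion and $t(s)\in[0,\infty]$ is nonincreasing.

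Corollary 1(ii) holds with equality. Since $s=\rho/\sqrt x$ wherever $x$ varies,

$$
\mathsf S=\int\frac{dR}s+\int\frac s2\,(-dD)=2\int_{1-\rho^2}^1\frac{dx}{2\rho\sqrt x}=\frac{2\rho}{1+\sqrt{1-\rho^2}} .\qquad∎
$$

## Appendix E. Proof of Theorem 4

Let $\nu$ be the uniform law on $\mathbb S^m$. Choose $C_m$ so that every Euclidean ball of radius $r$ has $\nu$-measure at most $C_mr^m$.

Suppose $Z\leftrightarrow W\leftrightarrow U$ is Markov, and let $\pi$ be the posterior of $W$ given $U$. The posterior of $\Theta$ is

$$
Q_\pi=\epsilon\pi+(1-\epsilon)\nu .
$$

Since $\|Z\|$ is independent of $(\Theta,W,U)$, we have $\mathrm{KL}(P_{Z|U}\|P_Z)=\mathrm{KL}(Q_\pi\|\nu)$. Write $v(\pi)$ for the mean squared distance of $\pi$ from its mean. Corollary 1(ii) gives

$$
\mathsf S\ge\int_0^\infty\inf_\pi\left(\frac{\mathrm{KL}(Q_\pi\|\nu)}{s^2}+\frac{v(\pi)}2\right)ds.\tag{7}
$$

### E.1 Part (a)

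**Lower bound.** Define $r_0$ by $C_mr_0^m=1/4$, and let $r_0\epsilon^{1/m}\le r\le r_0$.

Suppose $v(\pi)<r^2/2$. The ball $F$ of radius $r$ about the mean then has $\pi(F)\ge1/2$ and $\nu(F)\le1/4$. Hence $\delta:=Q_\pi(F)-\nu(F)\ge\epsilon/4$.

The binary divergence between $b+\delta$ and $b$ is at least $\delta^2/(2(b+\delta))$, which increases with $\delta$. Since $\epsilon/4\le C_mr^m$, data processing gives

$$
\mathrm{KL}(Q_\pi\|\nu)\ge\frac{\epsilon^2}{64C_mr^m}.
$$

At $s=\epsilon r^{-1-m/2}$, the integrand of (7) is therefore $\gtrsim r^2$, whether or not $v(\pi)<r^2/2$. Changing variables,

$$
\mathsf S\gtrsim\epsilon\int_{r_0\epsilon^{1/m}}^{r_0}r^{-m/2}\,dr ,
$$

which has the stated order.

**Upper bound.** Partition the sphere by dyadic cubes of side $2^{-k}$. There are $N_k\lesssim2^{mk}$ cells, each of diameter $\lesssim2^{-k}$. Let $W_0$ be constant, and let $W_k$ be a fixed point of the cell containing $W$.

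For $\pi=\nu(\cdot|F)$ and $f=dQ_\pi/d\nu$, Jensen's inequality gives $\int\ln f\,d\nu\le0$. Therefore

$$
\mathrm{KL}(Q_\pi\|\nu)\le\epsilon\int\ln f\,d\pi\le\epsilon\ln\big(1+\epsilon/\nu(F)\big).
$$

Averaging over cells gives $R_k\le\epsilon\ln(1+\epsilon N_k)$. Thus

$$
\mathsf S\lesssim\sum_{k\ge1}2^{-k}\sqrt{\epsilon\ln(1+\epsilon N_k)}\lesssim\epsilon\sum_{k\ge1:\ 2^{-k}\ge\epsilon^{1/m}}2^{k(m/2-1)}+\epsilon^{1/2+1/m}.
$$

This matches the lower bound. The last estimate also holds at $\epsilon=1$.

### E.2 Part (b)

Define $r$ by $C_mr^m=\epsilon$, and put $\phi_y(w)=(r-\|w-y\|)_+$. Let $\pi_k$ be the posterior of $W$ given $W_k$, and set

$$
\Gamma_k=\mathbb E\int\phi_{W_k}\,d(\pi_k-\nu).
$$

Condition 2 gives $\lim_{k\to\infty}\Gamma_k\ge r(1-\epsilon)\ge r/2$. Pinsker's inequality gives $|\Gamma_k|\le(r/\epsilon)\sqrt{R_k/2}$, whose infimum is zero. By the Markov condition,

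$$
\Gamma_k-\Gamma_{k-1}=\frac1\epsilon\,\mathbb E\int(\phi_{W_k}-\phi_{W_{k-1}})\,d(Q_{\pi_k}-\nu).
$$

The integrand is bounded in absolute value by $\|W_k-W_{k-1}\|$. It is supported on a union $F$ of two balls, with $\nu(F)\le2\epsilon$ and $Q_{\pi_k}(F)\le3\epsilon$.

Use Cauchy–Schwarz and the inequality $\int(\sqrt{dQ}-\sqrt{d\nu})^2\le\mathrm{KL}(Q\|\nu)$. They give

$$
\int_F|dQ_{\pi_k}-d\nu|\le\sqrt{10\,\epsilon\,\mathrm{KL}(Q_{\pi_k}\|\nu)} .
$$

Summing over $k$ shows that (2) is at least $\frac r2\sqrt{\epsilon/5}\gtrsim\epsilon^{1/2+1/m}$.

### E.3 Part (c)

Identify the circle with the unit complex numbers. Write $\hat\pi(k)$ for the Fourier coefficients of $\pi$, and put $H(\pi)=\sum_{k\ge1}|\hat\pi(k)|^2$. Note that $v(\pi)=1-|\hat\pi(1)|^2$.

**Upper bound.** For $y\ge-\epsilon$, we have $(1+y)\ln(1+y)-y\le y^2/(2(1-\epsilon))$. By Parseval's identity,

$$
\mathrm{KL}(Q_\pi\|\nu)\le\bar\epsilon^{\,2}H(\pi),\qquad\bar\epsilon=\frac\epsilon{\sqrt{1-\epsilon}} .
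$$

Let $U_s$ be constant for $s\le\bar\epsilon$. For $s=\bar\epsilon(1-x)^{-3/4}$ with $0<x<1$, let $U_s=(We^{iB_t})_{t\ge\ln(1/x)}$, where $B$ is an independent Brownian motion.

The posterior is a wrapped Gaussian with $|\hat\pi(k)|^2=x^{k^2}$. Hence $D=1-x$ and $R\le\bar\epsilon^{\,2}\sum_{k\ge1}x^{k^2}$. Integrating by parts in (3) gives

$$
\frac{\mathsf S}{\bar\epsilon}\le\sum_{k\ge1}\int_0^1k^2x^{k^2-1}(1-x)^{3/4}\,dx+\frac12\int_0^1(1-x)^{-3/4}\,dx .
$$

The $k=1$ term is $4/7$. Using $1-x\le\ln(1/x)$, each later term is at most $\Gamma(7/4)k^{-3/2}$. The total is at most

$$
\tfrac47+\Gamma(\tfrac74)\big(\zeta(\tfrac32)-1\big)+2<4.06 .
$$

**Lower bound.** We first show that

$$
H(\pi)\ge\tfrac34\big(v(\pi)^{-1/2}-1\big).\tag{8}
$$

Write $v=v(\pi)$. If $v\ge1/4$, then $H\ge1-v$, and (8) follows by convexity, since the two bounds agree at $v=1/4$ and $v=1$. If $v=0$, both sides are infinite.

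Otherwise, rotate $\pi$ so that $\hat\pi(1)=1-u$, where $0<u<1-\sqrt3/2$. The inequality $1-\cos k\theta\le k^2(1-\cos\theta)$ gives

$$
|\hat\pi(k)|^2\ge f(k),\qquad f(y)=(1-uy^2)_+^2 .
$$

The trapezoid rule on $[0,\infty)$ with unit steps has error at most $\frac18\int_0^\infty|f''|\le0.385\sqrt u$. Hence

$$
H\ge\tfrac8{15}u^{-1/2}-\tfrac12-0.385\sqrt u .
$$

Since $v=u(2-u)$, we also have $\frac34v^{-1/2}\le\frac8{15}u^{-1/2}+\frac4{15}\sqrt u$. Now (8) follows from $(0.385+\frac4{15})\sqrt u<\frac14$.

Next, let $h$ be the Fourier sum of $\pi$ over $1\le|k|\le K$, and put $H_K=\sum_{k=1}^K|\hat\pi(k)|^2$. Then

$$
|h|\le2K,\qquad\int h\,d\nu=0,\qquad\int h\,d\pi=\int h^2\,d\nu=2H_K .
$$

The Donsker–Varadhan inequality with test function $\epsilon h$ gives

$$
\mathrm{KL}(Q_\pi\|\nu)\ge\epsilon^2\big(2-e^{2K\epsilon}\big)H_K .
$$

Substitute $s=\epsilon t$ in (7). For each fixed $t$, let $\epsilon\to0$ and then $K\to\infty$. The second limit commutes with the infimum over $\pi$, because the $H_K$ are increasing continuous functions on a weakly compact set. Fatou's lemma and (8) give

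$$
\liminf_{\epsilon\to0}\frac{\mathsf S}\epsilon\ge\int_0^\infty\min_{0<v\le1}\left(\frac{3(v^{-1/2}-1)}{4t^2}+\frac v2\right)dt .
$$

Put $y=2t/\sqrt3$. The minimum equals $\frac12$ for $y\le1$, and $\frac32y^{-4/3}-y^{-2}$ for $y\ge1$. The integral is therefore $\frac{\sqrt3}2\big(\frac12+\frac92-1\big)=2\sqrt3$. ∎
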